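# Sharp convergence thresholds for subgradient methods in nonsmooth variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgradient methods are studied for gap functions of a finite-dimensional variational inequality whose mapping is Lipschitz with constant $L$ and strongly monotone with constant $\tau$. The projected subgradient method with small nonsummable steps is shown to converge if $L/\tau<\sqrt2$. This constant is sharp. Above it, one planar problem keeps the method, run with gradients or their limits, away from the solution for all small nonincreasing steps and all starting points outside a disc. For square summable steps, Gaussian noise of bounded variance does not remove this obstruction. Noise whose variance $\sigma_k^2$ tends to infinity, however slowly, does remove it, provided that the steps satisfy $\sum t_k=\infty$ and $\sum t_k^2\sigma_k^2<\infty$, with $t_k\sigma_k^2$ nonincreasing. Bounded gradient iterates of any locally Lipschitz function then have, almost surely, a Clarke stationary cluster point. Applied to the D-gap function, this solves every problem with a bounded feasible set, whatever $L/\tau$.

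**AMS Subject Classification:** 65K15, 47J20, 49J52, 62L20.

**Key Words and Phrases:** Variational inequality, nonsmooth mapping, gap function, subgradient method, random perturbation.

## 1 Introduction

Given a nonempty closed convex set $X\subseteq\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, we consider the variational inequality problem (VIP) of finding $x^*\in X$ with

$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall\,x\in X.\tag{1}$$

Background can be found in [8]. The gap function of Fukushima [9] turns (1) into a minimization problem. Konnov, Panicucci and Passacantando [14] proved that a derivative-free descent method for this function converges when $F$ is strongly monotone and only locally Lipschitz. Since the solution is then the only stationary point, they also remarked that any existing subgradient algorithm would solve the problem.

This remark rests on the principle that the subgradient method finds stationary points. The principle is known for functions that obey a chain rule along curves, such as semismooth or semialgebraic ones; see [2], [6], [7]. A Lipschitz mapping need not produce such a gap function. In [5], Lipschitz functions were constructed with bounded subgradient sequences that approach no stationary point. Those sequences select suitable elements of a large generalized gradient. They do not show what happens when the actual gradient is used, as is possible almost surely after a Gaussian perturbation. Other pathologies, for functions that do obey a chain rule, appear in [15], [16]. Methods with guarantees for all Lipschitz functions modify the iteration, for instance by sampling at auxiliary points [4], [11].

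In this paper we determine when the plain iteration, with or without additive noise, can be trusted. Let $F$ be Lipschitz with constant $L$ and strongly monotone with constant $\tau$.

- If $L<\sqrt2\,\tau$, the projected subgradient method with small nonsummable steps converges for every $X$ and every choice of subgradients (Theorem 6).
- Let Gaussian noise of level $\sigma_k\to\infty$ be added to the gradient, under the step conditions in the abstract. For *every* locally Lipschitz function, bounded iterates then have a stationary cluster point almost surely. If the stationary values fill no interval, all cluster points are stationary (Theorem 10). Thus the noise replaces the chain rule required in [6]. For bounded $X$, this solves (1) with no restriction on $L/\tau$.
- Both thresholds are sharp. With $L/\tau$ arbitrarily close to $\sqrt2$, a single problem, smooth outside a closed null set, defeats the gradient iteration for all small nonincreasing steps and all starting points outside a disc (Theorem 13). For $n\ge2$ and nondecreasing noise levels satisfying the step conditions, $\sigma_k\to\infty$ is necessary and sufficient for solving all problems with bounded $X$ (Corollary 14).

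The counterexample steers the iterates onto a fine lattice, near which the negative gradient points uphill. The noisy iteration has the form used in simulated annealing [10]. The condition $\sigma_k\to\infty$ resembles the requirement in smoothing methods [11] that the sampling radius dominate the step. Here, however, the perturbation stays in the iterate and can change the function much more than the gradient term does. We therefore obtain descent over blocks of iterations, by combining the free energy identity for diffusions [13] with a total variation estimate of the kind proved in [1].

The case $L=\sqrt2\,\tau$ is left open.

## 2 Preliminaries

Throughout, $G$ is a symmetric positive definite matrix and $\|x\|_G^2=\langle x,Gx\rangle$. We write $\Pi_{X,G}$ for the projection onto $X$ in this norm, and $\Pi_X$ for the Euclidean projection. The letters $c,C$ denote positive constants that may change from line to line.

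Let $f$ be locally Lipschitz. A *limiting gradient* of $f$ at $x$ is a limit of gradients $\nabla f(x_i)$ at differentiability points $x_i\to x$. The convex hull of these limits is the *generalized gradient* $\partial f(x)$, which is compact and upper semicontinuous in $x$ [3]. If $0\in\partial f(x)$, we call $x$ a *stationary point* and $f(x)$ a *stationary value*. The *generalized Jacobian* $\partial F(x)$ is defined in the same way.

Our assumptions on the VIP are the following.

**(A1)** *The set $X\subseteq\mathbb R^n$ is closed, convex and nonempty.*

**(A2)** *$\|F(x)-F(z)\|\le L\|x-z\|$ for all $x,z\in\mathbb R^n$.*

**(A3)** *$\langle F(x)-F(z),x-z\rangle\ge\tau\|x-z\|^2$ for all $x,z\in\mathbb R^n$, where $\tau>0$.*

They imply that (1) has a unique solution $x^*$ [8, Theorem 2.3.3]. Let $\mathcal K$ be the convex set of matrices $V$ with $\|V\|\le L$ and $\langle d,Vd\rangle\ge\tau\|d\|^2$ for all $d$.

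**Proposition 1.** (see [3, Section 2.6], [12, Proposition 2.3]) *Under (A2) and (A3), $\partial F(x)\subseteq\mathcal K$ for all $x$. For all $x,x'$ there is $U\in\mathcal K$ with $F(x')-F(x)=U(x'-x)$.*

**Proposition 2.** (see [17]) *Let $Y_k\ge0$ be adapted to a filtration $\{\mathcal F_k\}$, and let $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(1+a_k)Y_k+b_k$ with summable numbers $a_k,b_k\ge0$. Then $Y_k$ has a finite limit almost surely.*

## 3 Gap functions

The gap function of [9] is $\varphi(x)=\Psi(x,F(x))$, where

$$\Psi(x,u)=\max_{y\in X}\Big\{\langle u,x-y\rangle-\tfrac12\|x-y\|_G^2\Big\}.$$

For $u=F(x)$ the maximizer is $y(x)=\Pi_{X,G}(x-G^{-1}F(x))$. We set

$$d(x)=y(x)-x,\qquad \nu(x)=-F(x)-Gd(x),\qquad g(x,V)=-\nu(x)-V^Td(x).$$

The optimality condition for $y(x)$ reads

$$\langle\nu(x),z-y(x)\rangle\le0\qquad\forall\,z\in X.\tag{2}$$

Hence $d(x)=0$ exactly when $x=x^*$, and $\varphi(x^*)=0$. The next two propositions collect essentially known facts; compare [14], [18], [19].

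**Proposition 3.** *Suppose that (A1)–(A3) hold. Then:*

*(a) For $x\in X$ one has $\langle\nu(x),d(x)\rangle\ge0$, $\ \varphi(x)\ge\frac12\|d(x)\|_G^2$ and $\tau\|x-x^*\|\le(L+\|G\|)\|d(x)\|$.*

*(b) $\partial\varphi(x)=\{g(x,V):V\in\partial F(x)\}$, and $g(\cdot,V)$ is Lipschitz uniformly in $V\in\mathcal K$.*

*(c) There is $C_0>0$ such that, for all $x,x'$, some $U\in\mathcal K$ satisfies*

$$\varphi(x')\le\varphi(x)+\langle g(x,U),x'-x\rangle+C_0\|x'-x\|^2.$$

**Proof.** (a) The first two inequalities follow from (2) with $z=x$. Combining (2) at $z=x^*$ with (1) at $y(x)$ gives

$$\langle F(x)-F(x^*)+Gd(x),\,x^*-x-d(x)\rangle\ge0.$$

The third inequality now follows from (A2) and (A3).

(b), (c) The function $\Psi$ is differentiable, with the Lipschitz gradient $(u+G(y-x),\,x-y)$, where $y=\Pi_{X,G}(x-G^{-1}u)$. The chain rule [3, Theorem 2.6.6] gives the formula in (b), and $d,\nu$ are Lipschitz. The quadratic upper estimate for $\Psi$ and Proposition 1 give (c). □

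Let $\bar\varphi,\bar y,\bar\nu$ be defined with $2G$ in place of $G$. The *D-gap function* [19] is $\psi=\varphi-\bar\varphi$, considered on all of $\mathbb R^n$.

**Proposition 4.** *Suppose that (A1)–(A3) hold. Then $\psi$ has no stationary point other than $x^*$. If $X$ is bounded, then $\xi-Gx$ is bounded over all $x\in\mathbb R^n$ and $\xi\in\partial\psi(x)$.*

**Proof.** By the same chain rule, each $\xi\in\partial\psi(x)$ has the form

$$\xi=V^T(\bar y-y)+\bar\nu-\nu,\qquad V\in\mathcal K,\qquad \bar\nu-\nu=G(x+y-2\bar y).$$

This proves the second claim. By (2), $\langle\bar\nu-\nu,\bar y-y\rangle\ge0$, so $\langle\xi,\bar y-y\rangle\ge\tau\|\bar y-y\|^2$. Thus $\xi=0$ implies $\bar y=y$, and then $x=y$. □

## 4 A subgradient method

When $L<\sqrt2\,\tau$, every short projected subgradient step is a descent step, and this is stable under errors.

**Proposition 5.** (Descent property) *Suppose that (A1)–(A3) hold and $L<\sqrt2\,\tau$. There are $\bar t,c,C>0$ such that, for all $x\in X$, $V\in\mathcal K$, $e\in\mathbb R^n$ and $t\in(0,\bar t\,]$, the point $x'=\Pi_X(x-t(g(x,V)+e))$ satisfies*

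$$\varphi(x')\le\varphi(x)-ct\|x-x^*\|^2+Ct\|e\|^2.\tag{3}$$

**Proof.** Write $d=d(x)$, $\nu=\nu(x)$ and $p=(x'-x)/t$. Take $U$ from Proposition 3(c), and put $a=V^Td$, $b=U^Td$. Then

$$\varphi(x')\le\varphi(x)-t\langle\nu+b,p\rangle+C_0t^2\|p\|^2.\tag{4}$$

Decompose $a=\alpha d+a_\perp$ and $b=\beta d+b_\perp$, with $a_\perp,b_\perp$ orthogonal to $d$ and $\alpha,\beta\in[\tau,L]$. Both $\|a_\perp\|^2$ and $\|b_\perp\|^2$ are at most $(L^2-\tau^2)\|d\|^2$. Set

$$\lambda=\alpha+\beta,\qquad m=\alpha d+\tfrac12(a_\perp-b_\perp),\qquad q=\nu+a-e-p.$$

The vector $q$ is normal to $X$ at $x'$. If $t\le1/(2L)$, then $x+\lambda td\in X$, and hence $\langle q,p-\lambda d\rangle\ge0$. Using $\langle\nu,d\rangle\ge0$, we get

$$\begin{aligned}
\langle\nu+b,p\rangle&\ge\langle\nu+b,p\rangle-\lambda\langle\nu,d\rangle\\
&=\langle p-a+b,p\rangle-\lambda\langle p-a,d\rangle+\langle q+e,p-\lambda d\rangle\\
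&=\|p-m\|^2+\alpha\beta\|d\|^2-\tfrac14\|a_\perp-b_\perp\|^2+\langle q+e,p-\lambda d\rangle\\
&\ge\|p-m\|^2+(2\tau^2-L^2)\|d\|^2-\|e\|(\|p\|+2L\|d\|).
\end{aligned}$$

Since $\|m\|\le2L\|d\|$ and $2\tau^2>L^2$, the last expression is at least $c(\|p\|^2+\|d\|^2)-C\|e\|^2$. Insert this in (4), take $t\le c/C_0$, and apply Proposition 3(a). □

**Subgradient algorithm**

*Step 0.* Take $x^0\in X$ and numbers $t_k>0$. Set $k=0$.

*Step 1.* Select $\xi^k\in\partial\varphi(x^k)$.

*Step 2.* Set $x^{k+1}=\Pi_X(x^k-t_k(\xi^k+\zeta^k))$, increase $k$ by one and return to Step 1.

Here $\zeta^k$ is a noise term, possibly zero. When it is random, we use a filtration for which $x^k,\xi^k$ are $\mathcal F_k$-measurable and $\zeta^k$ is $\mathcal F_{k+1}$-measurable.

**Theorem 6.** (Global convergence) *Suppose that (A1)–(A3) hold and $L<\sqrt2\,\tau$. Let $t_k\le\bar t$ for all large $k$, and let*

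$$\sum t_k=\infty,\qquad\mathbb E[\zeta^k\mid\mathcal F_k]=0,\qquad\sum t_k^2\,\mathbb E\|\zeta^k\|^2<\infty.$$

*Then $x^k\to x^*$ almost surely.*

**Proof.** Fix $\delta>0$ and a large $k_0$. Define $\hat x^{k_0}=x^{k_0}$ and $\hat x^{k+1}=\Pi_X(\hat x^k-t_k\xi^k)$. As $\Pi_X$ is nonexpansive, $Y_k=\|x^k-\hat x^k\|^2$ satisfies

$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+t_k^2\,\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k].$$

Stopping when $Y_k$ first exceeds $\delta^2$ gives

$$\mathbb P\Big(\sup_{k\ge k_0}Y_k>\delta^2\Big)\le\delta^{-2}\sum_{k\ge k_0}t_k^2\,\mathbb E\|\zeta^k\|^2.$$

Outside this event, Proposition 3(b) gives $\xi^k=g(\hat x^k,V^k)+e^k$ with $V^k\in\mathcal K$ and $\|e^k\|\le C\delta$. By (3), there is $C_1$ such that $\varphi(\hat x^k)$ decreases by at least $t_k\delta^2$ when $\|\hat x^k-x^*\|>C_1\delta$, and increases by at most $C_1\delta^2$ otherwise. The second case occurs infinitely often, because $\varphi\ge0$ on $X$. Hence

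$$\limsup\varphi(\hat x^k)\le\omega(\delta):=C_1\delta^2+\max\{\varphi(x):x\in X,\ \|x-x^*\|\le C_1\delta\}.$$

Proposition 3(a) yields $\limsup\|x^k-x^*\|\le\delta+C\sqrt{\omega(\delta)}$. Let $k_0\to\infty$, and then $\delta\to0$. □

## 5 A perturbed gradient method

In this section $f:\mathbb R^n\to\mathbb R$ is any locally Lipschitz function. We put $\nabla f=0$ where $f$ is not differentiable. The iterates below avoid this null set almost surely after the first step.

**Perturbed gradient algorithm**

*Step 0.* Take $x^0\in\mathbb R^n$ and numbers $t_k,\sigma_k>0$. Set $k=0$.

*Step 1.* Obtain an estimate $\nabla f(x^k)+\zeta^k$ of the gradient. Draw a standard normal vector $w^k$, independent of $\zeta^k$ and the past $\mathcal F_k$ jointly.

*Step 2.* Set $x^{k+1}=x^k-t_k(\nabla f(x^k)+\zeta^k+\sigma_kw^k)$, increase $k$ by one and return to Step 1.

We use two assumptions.

**(B1)** *$\mathbb E[\zeta^k\mid\mathcal F_k]=0$, and $\mathbb E[\|\zeta^k\|^2\mid\mathcal F_k]$ is bounded by a constant.*

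**(B2)** *$\sum t_k=\infty$, $\ \sum t_k^2(1+\sigma_k^2)<\infty$, and $T_k:=t_k\sigma_k^2$ is nonincreasing.*

An example is $t_k=1/(k+3)$, $\sigma_k^2=\ln(k+3)$. The assumptions imply $T_k\to0$ and, by martingale convergence,

$$\sum t_k(\zeta^k+\sigma_kw^k)\quad\text{converges almost surely.}\tag{5}$$

We begin in continuous time. Let $\mathcal C(M,\varepsilon)$ be the class of functions that are Lipschitz on $\mathbb R^n$ with constant $M$ and satisfy $\langle\nabla f,e\rangle\ge\varepsilon>0$ almost everywhere, for some unit vector $e$. For such $f$, let $Z$ be the weak solution of

$$dZ_s=-\nabla f(Z_s)\,ds+dW_s,\qquad Z_0=0,$$

given by Girsanov's theorem, where $W$ is a Brownian motion.

**Proposition 7.** *If $f\in\mathcal C(M,\varepsilon)$ and $s\ge1$, then*

$$\mathbb Ef(Z_s)\le f(0)-\varepsilon^2s+C\ln(2+s),$$

*where $C$ depends only on $n$ and $M$.*

**Proof.** The mollifications of $f$ belong to $\mathcal C(M,\varepsilon)$ and converge uniformly, and their gradients converge almost everywhere. Their Girsanov densities therefore converge in probability and are bounded in $L^2$. So it suffices to treat a smooth $f$ whose derivatives of each positive order are bounded.

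The density $p_s$ of $Z_s$ then solves $\partial_sp_s=\operatorname{div}(p_sv_s)$, where $v_s=\nabla f+\frac12\nabla\ln p_s$. The free energy $\mathcal E(s)=\int(f+\frac12\ln p_s)p_s$ obeys the classical identity $\mathcal E'(s)=-\int\|v_s\|^2p_s$, obtained by integration by parts; compare [13]. Since $\int\nabla p_s=0$, we have $\int\langle v_s,e\rangle p_s\ge\varepsilon$. Hence $\mathcal E'(s)\le-\varepsilon^2$.

Next, $\mathbb E\|Z_s\|^2\le2M^2s^2+2ns$. By Girsanov's theorem, the entropy of $p_1$ relative to the standard normal law is at most $M^2/2$. Thus $\int p_1\ln p_1\le M^2/2$ and $\mathcal E(1)\le f(0)+C$. Finally, normal laws maximize entropy for a given second moment, so $-\int p_s\ln p_s\le C\ln(2+s)$. The claim follows. □

The next result transfers this decrease to discrete time. It is essential that its constants involve no modulus of continuity of $\nabla f$.

**Proposition 8.** *There are $S\ge2$ and $h\in(0,1]$, depending only on $n,M,\varepsilon$, with the following property. Let $f\in\mathcal C(M,\varepsilon)$, $z^0=0$ and*

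$$z^{i+1}=z^i-h_i\theta_i(\nabla f(z^i)+\zeta^i)-\sqrt{h_i}\,w^i,\qquad0\le i<N.$$

*Here $\zeta^i,w^i$ are as in the algorithm, (B1) holds with constant $M^2$, and the numbers $h_i,\theta_i$ satisfy*

$$0<h_i\le h,\qquad1\le\theta_i\le1+h,\qquad S/2\le\sum h_i\le2S.$$

*Then $\mathbb Ef(z^N)\le f(0)-1$.*

**Proof.** By Proposition 7, choose $S$ so that $\mathbb Ef(Z_s)\le f(0)-2$ for $s\ge S/2$. All constants below depend only on $n,M,S$. Put $s_m=\sum_{i<m}h_i$ and

$$\delta_m=\sup|\mathbb Eu(z^m)-\mathbb Eu(Z_{s_m})|,$$

the supremum being over continuous $u$ with $|u|\le1$.

Fix $m$ and $u$, and let $u_r(x)=\mathbb Eu(x+W_{s_m-r})$. The spatial derivatives of $u_r$ of order $j\le3$ are bounded by $C(s_m-r)^{-j/2}$. Averaging over $w^i$ gives

$$\mathbb Eu_{s_{i+1}}(z^{i+1})=\mathbb Eu_{s_i}\big(z^i-h_i\theta_i(\nabla f(z^i)+\zeta^i)\big).$$

Expand the right side at $z^i$. The term linear in $\zeta^i$ has mean zero. The remainder is at most $Ch_i^2/(s_m-s_i)\le C\sqrt h\,h_i(s_m-s_i)^{-1/2}$. Since $\sum_{i<m}h_i(s_m-s_i)^{-1/2}\le2\sqrt{s_m}$, summation yields

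$$\mathbb Eu(z^m)=u_0(0)-\sum_{i<m}h_i\,\mathbb E\langle\nabla f,\nabla u_{s_i}\rangle(z^i)+O(\sqrt h).\tag{6}$$

On the other hand, Itô's formula gives

$$\mathbb Eu(Z_{s_m})=u_0(0)-\int_0^{s_m}\mathbb E\langle\nabla f,\nabla u_r\rangle(Z_r)\,dr.\tag{7}$$

For $r\in[s_i,s_{i+1})$ we make two replacements in (7). First we replace $\nabla u_r$ by $\nabla u_{s_i}$. By the heat equation, their difference is at most $C\min\{(s_m-r)^{-1/2},h(s_m-r)^{-3/2}\}$, so the total cost is $O(\sqrt h)$.

Then we replace $Z_r$ by $Z_{s_i}$. The intervals with $s_i<\sqrt h$ cost $O(h^{1/4})$ in total. On any other interval, condition on the path up to time $s_i-\sqrt h$. By Girsanov's theorem and Pinsker's inequality, dropping the drift from then on changes the laws of $Z_{s_i}$ and $Z_r$ by $O(h^{1/4})$ in total variation. The resulting normal laws have the same mean and variances $\sqrt h$ and $\sqrt h+r-s_i$, so they differ by $O(\sqrt h)$. The second replacement therefore costs $O(h^{1/4})$.

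Comparing with (6), we obtain

$$\delta_m\le Ch^{1/4}+C\sum_{i<m}h_i(s_m-s_i)^{-1/2}\delta_i.$$

For $\lambda>0$ one has $\sum_{i<m}h_i(s_m-s_i)^{-1/2}e^{-\lambda(s_m-s_i)}\le\sqrt{\pi/\lambda}$. Taking $\lambda=4\pi C^2$ gives $\max_me^{-\lambda s_m}\delta_m\le2Ch^{1/4}$.

The second moments of $z^N$ and $Z_{s_N}$ are bounded by a constant. The Cauchy–Schwarz inequality now gives $|\mathbb Ef(z^N)-\mathbb Ef(Z_{s_N})|=O(\sqrt{\delta_N})=O(h^{1/8})$, which is at most $1$ for small $h$. □

**Proposition 9.** (Local descent) *Suppose that (B1) and (B2) hold and $\sigma_k\to\infty$. Every nonstationary point of $f$ lies in an open ball $B$ such that, for some $c>0$, almost surely*

$$f(x^m)\le f(x^k)-c\sum_{i=k}^{m-1}t_i+o(1)\qquad(k\to\infty),\tag{8}$$

*uniformly over $m\ge k$ with $x^k,\dots,x^m\in B$.*

**Proof.** By separation and upper semicontinuity, on a small ball $B$ all gradients of $f$ lie in a set $D=\{v:\|v\|\le M,\ \langle v,e\rangle\ge\varepsilon\}$, with $\|e\|=1$ and $\varepsilon>0$. We take $M^2$ larger than the constant in (B1). The function

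$$\tilde f(x)=\inf_{z\in B}\Big\{f(z)+\max_{v\in D}\langle v,x-z\rangle\Big\}$$

equals $f$ on $B$ and satisfies $\tilde f(x)-\tilde f(x')\le\max_{v\in D}\langle v,x-x'\rangle$. Thus $\tilde f\in\mathcal C(M,\varepsilon)$. Take $S,h$ from Proposition 8.

Choose $k_0$ with $\sigma_k^{-2}\le h$ for $k\ge k_0$. Given $k_b$, put $a_b=T_{k_b}$, and let $k_{b+1}$ be the first index with $\sum_{k_b\le k<k_{b+1}}t_k\ge Sa_b$. These indices $k$ form block $b$. The sum is at most $2Sa_b$, since $t_k\le T_k\le a_b$.

Call the block *regular* if $a_b\le(1+h)a_{b+1}$. Along the other blocks $a_b$ decreases geometrically, so its sum over them is finite. On a regular block, $\sum t_k^2\sigma_k^2\ge Sa_b^2/2$. Hence $\sum_ba_b^2<\infty$.

On block $b$, run the algorithm for $\tilde f$ from $x^{k_b}$ with the same $\zeta^k,w^k$, and let $\Delta_b$ be the resulting change in $\tilde f$. Then

$$\mathbb E[\Delta_b^2\mid\mathcal F_{k_b}]\le C\Big(\big(\textstyle\sum t_k\big)^2+\sum t_kT_k\Big)\le Ca_b^2,$$

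the sums being over the block. If the block is regular, apply Proposition 8 conditionally on $\mathcal F_{k_b}$ to the function $z\mapsto\tilde f(x^{k_b}+a_bz)/a_b$, with

$$h_i=t_kT_k/a_b^2\le\sigma_k^{-2},\qquad\theta_i=a_b/T_k,\qquad k=k_b+i.$$

It gives $\mathbb E[\Delta_b\mid\mathcal F_{k_b}]\le-a_b$. On the other blocks this expectation is at most $Ca_b$. The series $\sum(\Delta_b-\mathbb E[\Delta_b\mid\mathcal F_{k_b}])$ converges almost surely. Therefore

$$\sum_{b=b_1}^{b_2}\Delta_b\le-\sum_{b=b_1}^{b_2}a_b+o(1)\qquad(b_1\to\infty),$$

uniformly in $b_2$.

If $x^k,\dots,x^m\in B$, the two runs coincide on every complete block between $k$ and $m$. The incomplete blocks at the ends contribute $o(1)$, by (5) and $a_b\to0$. This proves (8) with $c=1/(2S)$. □

**Theorem 10.** (Convergence without a chain rule) *Let $f$ be locally Lipschitz. Suppose that (B1) and (B2) hold and $\sigma_k\to\infty$. Almost surely on the event that $\{x^k\}$ is bounded:*

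*(a) Every cluster point $\bar x$ with $f(\bar x)=\liminf f(x^k)$ is stationary. In particular, a stationary cluster point exists.*

*(b) If the set of stationary values has empty interior, then $f(x^k)$ converges and every cluster point is stationary.*

**Proof.** Cover the nonstationary points by countably many balls from Proposition 9. Fix a bounded realization for which (5) holds and (8) holds on all these balls. By (5),

$$\|x^m-x^k\|\le C\sum_{i=k}^{m-1}t_i+o(1).$$

Let $K$ be a compact set without stationary points. A finite subcover provides $s,c>0$ such that (8) holds whenever $\operatorname{dist}(x^k,K)\le s$ and $\sum_{i=k}^{m-1}t_i\le2s$. For large $k$ we can choose $m$ with this sum in $[s,2s]$.

(a) If $\bar x$ is a nonstationary cluster point, the choice $K=\{\bar x\}$ gives $\liminf f(x^k)\le f(\bar x)-cs$.

(b) Suppose that $\liminf f(x^k)<\limsup f(x^k)$. Let $K_0$ be the closure of the sequence. The values of $f$ at stationary points of $K_0$ form a compact set with empty interior. So some interval $[a,a+2\delta]$ strictly between the two limits avoids them. Take $K=K_0\cap f^{-1}([a,a+2\delta])$.

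Let $k$ be large with $f(x^k)\le a+\delta$. If $f(x^k)<a$, then $f(x^{k+1})\le a+\delta$. Otherwise $x^k\in K$, and (8) gives $m>k$ with $f(x^m)\le a+\delta$ and $f(x^i)\le a+2\delta$ for $k\le i\le m$. By induction, $\limsup f(x^k)\le a+2\delta$, a contradiction. Hence $f(x^k)$ converges, and (a) applies to all cluster points. □

**Corollary 11.** *Suppose that (A1)–(A3), (B1) and (B2) hold, that $X$ is bounded and that $\sigma_k\to\infty$. Then the perturbed gradient algorithm for $f=\psi$ converges to $x^*$ almost surely.*

**Proof.** By Proposition 4, $\nabla f$ has at most linear growth, and $\langle\nabla f(x),x\rangle\ge0$ outside a ball $B$ centered at the origin. The function $\Theta=\frac12\operatorname{dist}(\cdot,B)^2$ has a Lipschitz gradient, and $\langle\nabla\Theta,\nabla f\rangle\ge0$. Hence

$$\mathbb E[\Theta(x^{k+1})\mid\mathcal F_k]\le(1+Ct_k^2)\Theta(x^k)+Ct_k^2(1+\sigma_k^2).\tag{9}$$

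By Proposition 2, the iterates are bounded almost surely. Apply Theorem 10(b) and Proposition 4. □

## 6 A counterexample

We now take $X=\mathbb R^2$ and $G=I$, so that $\varphi=\frac12\|F\|^2$. The construction needs a way of rounding a gradient field to a lattice while keeping it a gradient field.

**Proposition 12.** (Rounding of gradients) *Let $u:\mathbb R^2\to\mathbb R$ be smooth with bounded Hessian, and let $\eta,\delta>0$. There is a function $p$, Lipschitz with constant $3\eta$ and with $|p|\le\delta$, such that $u+p$ is piecewise affine, with locally finitely many pieces, and all its gradients lie in $\eta\mathbb Z^2$.*

**Proof.** Let $v$ be smooth with Hessian between $\frac M2I$ and $\frac{3M}2I$, and let $v^*$ be its convex conjugate. Put

$$v^\sharp(x)=\max_{q\in\eta\mathbb Z^2}\{\langle q,x\rangle-v^*(q)\}.$$

The Hessian bounds for $v^*$ give

$$\frac{\|q-\nabla v(x)\|^2}{3M}\le v(x)+v^*(q)-\langle q,x\rangle\le\frac{\|q-\nabla v(x)\|^2}{M}.$$

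Some lattice point lies within $\eta/\sqrt2$ of $\nabla v(x)$. Hence $0\le v-v^\sharp\le\eta^2/(2M)$, and every maximizing $q$ lies within $\sqrt{3/2}\,\eta$ of $\nabla v(x)$.

For large $M$, this applies to $v_2=\frac M2\|x\|^2$ and $v_1=u+v_2$. The function $p=(v_1^\sharp-v_1)-(v_2^\sharp-v_2)$ has the required properties, since $u+p=v_1^\sharp-v_2^\sharp$. □

**Theorem 13.** (Failure above $\sqrt2$) *Let $\kappa>\sqrt2$ and $N>0$. There are $R>0$ and a mapping $F:\mathbb R^2\to\mathbb R^2$, smooth outside a closed null set, that satisfies (A2) and (A3) with $L/\tau<\kappa$, has $x^*=0$, and has the following property. Run the subgradient algorithm with $\|x^0\|\ge2R$, any nonincreasing steps $t_k\le N$, and any limiting gradients $\xi^k$.*

*(a) If $\|\zeta^k\|\le N$ for all $k$, then $\|x^k\|>R$ for all $k$.*

*(b) If $\mathbb E[\exp(\|\zeta^k\|^2/N^2)\mid\mathcal F_k]\le2$ for all $k$, then*

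$$\mathbb P\big(\|x^k\|>R\text{ for all }k\big)\ge1-\sum_ke^{-N/\sqrt{t_k}}\ge1-\frac{24}{N^4}\sum_kt_k^2.$$

**Proof.** We first work with $R=1$, small steps and small noise, and rescale at the end.

*Construction.* Choose $\theta\in(\pi/4,\pi/2)$ with $\cos\theta>1/\kappa$. Let $A$ be the rotation by $\theta$, and put $\gamma=-\frac12\cos2\theta\in(0,\frac12)$. Let $\eta>0$ be small, depending on $\theta$ and $\kappa$, and put $\Lambda=\eta\mathbb Z^2$. The constants in $O(\eta)$ below are absolute.

Since $\int_0^1dr/r=\infty$, for a small $\mu\in(0,\gamma/2)$ there is a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,2\mu]$, $\chi=0$ on $[\eta/4,\infty)$ and $|r\chi'(r)|\le\eta$. Define

$$P(z)=\sum_{q\in\Lambda}\chi(\|z-q\|)(z-q).$$

Then $\|P\|\le\eta$, and $\nabla P(z)$ is within $\eta$ of $\lambda I$ for some $\lambda\in[0,1]$. Moreover, $\nabla P(z)=I$ if $\operatorname{dist}(z,\Lambda)\le2\mu$.

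For $j\ge0$ set

$$s_j=s_0(1-\mu/4)^j,\qquad\ell_j=\sqrt{s_j},\qquad r_j=1+3\sum_{i\ge j}\ell_i,\qquad\rho_j=r_{j+1}+\ell_j,$$

where $s_0\le10^{-4}$ is so small that $r_0<2$. The annulus $D_j=\{\rho_j\le\|x\|\le\rho_j+\ell_j\}$ will block steps close to $s_j$. Choose smooth $\omega_j:\mathbb R^2\to[0,1]$, equal to $1$ near $D_j$, with compact support in $\{r_{j+1}<\|x\|<r_j\}$ and $\|\nabla\omega_j\|\le2/\ell_j$. Put

$$E_j(x)=s_j\,\omega_j(x)(A^T-A)P(x/s_j).$$

Let $p_j$ be given by Proposition 12 for

$$u(x)=\tfrac12\|Ax+E_j(x)\|^2-\frac{\|x\|^2}{2s_j},\qquad\delta=\eta s_j.$$

Set $H(x)=Ax+\sum_jE_j(x)$ and $p=\sum_j\omega_jp_j$. Finally, define

$$F(x)=H(x)\sqrt{1+2p(x)/\|H(x)\|^2}\quad\text{if }1<\|x\|<2,\qquad F(x)=Ax\quad\text{otherwise}.$$

Then $\varphi=\frac12\|H\|^2+p$, and $F$ is piecewise smooth away from the unit circle.

*Properties of the mapping.* On $1<\|x\|<2$ we have $\frac12\le\|H\|\le3$, while $p$ and $\nabla p$ are $O(\eta)$. Hence, almost everywhere,

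$$\nabla F=\nabla H+O(\eta)=(1-\lambda)A+\lambda A^T+O(\eta),\qquad\lambda=\lambda(x)\in[0,1].$$

The matrix $(1-\lambda)A+\lambda A^T$ has norm at most $1$ and symmetric part $(\cos\theta)I$. The same estimates hold for the piecewise smooth mappings built from finitely many annuli, and these converge uniformly to $F$. Thus (A2) and (A3) hold with $L=1+O(\eta)$ and $\tau=\cos\theta-O(\eta)$. For small $\eta$ we get $L/\tau<\kappa$, and $\|\xi\|\le L^2\|x\|\le2\|x\|$ for all $\xi\in\partial\varphi(x)$.

Let $\xi$ be a limiting gradient at $x\in D_j$. By the choice of $p_j$,

$$x-s_j\xi\in s_j\Lambda.\tag{10}$$

If also $\operatorname{dist}(x,s_j\Lambda)\le2\mu s_j$, then $\nabla H(x)=A^T$, so $\xi=A^2x+O(\eta)$. For small $\eta$ this gives

$$\langle\xi,x\rangle\le-\gamma\|x\|.\tag{11}$$

Now let $x^k\in D_j$, $t_k\in(s_{j+1},s_j]$ and $\|\zeta^k\|\le\mu$. By (10),

$$\operatorname{dist}(x^{k+1},s_j\Lambda)\le(s_j-t_k)\|\xi^k\|+t_k\|\zeta^k\|\le2\mu s_j.\tag{12}$$

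So (11) holds at $x^{k+1}$ whenever this point is in $D_j$.

*The barrier.* Let $\|x^0\|\ge2$ and $t_0\le s_0$. Define the nondecreasing sequence $j(k)$ by $t_k\in(s_{j(k)+1},s_{j(k)}]$. Put $\beta_k=\|\zeta^k\|$ if $\|\zeta^k\|>\mu$, and $\beta_k=0$ otherwise.

Suppose that some iterate has norm at most $1$. Then there is a first $m$ with $\|x^{m+1}\|<\rho_{j(m)}$. Write $j=j(m)$. At the first index $k$ with $j(k)=j$ we have $\|x^k\|>\rho_j+\ell_j$, by the minimality of $m$ or because $k=0$. Let $l\le m$ be the last index with $\|x^l\|>\rho_j+\ell_j$. Then $j(k)=j$ for $l\le k\le m$, and $x^{l+1},\dots,x^m\in D_j$.

The bound $\|\xi^k\|\le2\|x^k\|$ gives

$$\|x^{l+1}\|\ge\rho_j+\ell_j-s_j(5+\beta_l),$$

and, if $l<m$, also $\|x^{l+2}\|\ge\|x^{l+1}\|-s_j(5+\beta_{l+1})$.

For $l+2\le k\le m$, relations (11) and (12) and the bound $\|\xi^k\|\le4$ give $-\langle\xi^k,x^k\rangle/\|x^k\|\ge\gamma-5\beta_{k-1}/\mu$. Also $\|\zeta^k\|\le\gamma/2+\beta_k$ and $s_j/2\le t_k\le s_j$. By convexity of the norm,

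$$\|x^{k+1}\|\ge\|x^k\|+s_j\Big(\frac\gamma4-\frac{5\beta_{k-1}}\mu-\beta_k\Big).$$

Adding these inequalities and using $\|x^{m+1}\|<\rho_j$, we obtain

$$\sum_{k=l}^m\Big(\frac{6\beta_k}\mu-\frac\gamma4\Big)>\frac1{\sqrt{s_j}}-11\ge\frac1{2\sqrt{t_l}}.\tag{13}$$

This is impossible if $\|\zeta^k\|\le\mu$ for all $k$.

Suppose instead that $\mathbb E[\exp(\|\zeta^k\|^2/\sigma^2)\mid\mathcal F_k]\le2$. For a sufficiently small $\sigma\in(0,\mu]$,

$$\mathbb E[e^{6\beta_k/\mu}\mid\mathcal F_k]\le1+2\sup_{r\ge\mu}e^{6r/\mu-r^2/\sigma^2}\le e^{\gamma/4}.$$

For each fixed $l$, the exponential of the sum in (13) is then a supermartingale in $m$ with initial value $1$. By the maximal inequality and a union bound, (13) holds for some $l\le m$ with probability at most $\sum_l\exp(-1/(2\sqrt{t_l}))$.

*Rescaling.* Replace $F(x)$ by $cRF(x/R)$, which preserves $L/\tau$. The points $x^k/R$ follow the original iteration with steps $c^2t_k$ and noise $\zeta^k/(c^2R)$. Choose $c$ with $c^2N\le s_0$ and $2cN\le1$, and then $R$ with $N\le\sigma c^2R$. This proves (a) and the first inequality in (b). The second follows from $e^{-r}\le24/r^4$. □

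The example extends to every $n\ge2$ by letting $F$ act as multiplication by $\tau$ on the additional coordinates. The conclusions then concern the first two coordinates.

The restriction to limiting gradients is usually no restriction at all. Let $\Omega$ be an open set of full measure on which $\varphi$ is smooth, so that $\partial\varphi$ is a singleton there. Under nondegenerate Gaussian noise, the iterates $x^k$ with $k\ge1$ lie in $\Omega$ almost surely. Without noise, the matrix $I-t\nabla^2\varphi(x)$ is singular for at most two values of $t$ at each $x\in\Omega$. So, for $t$ outside a countable set, it is invertible almost everywhere, and preimages of null sets under the gradient step are null. For such steps, almost every starting point generates a sequence in $\Omega$.

**Corollary 14.** (The noise threshold) *Let $n\ge2$, $G=I$ and $\zeta^k=0$. Suppose that (B2) holds and $\{\sigma_k\}$ is nondecreasing. The following are equivalent:*

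*(a) For every problem satisfying (A1)–(A3) with bounded $X$, and every starting point, the perturbed gradient algorithm for $\psi$ converges to $x^*$ almost surely.*

*(b) $\sigma_k\to\infty$.*

**Proof.** Corollary 11 shows that (b) implies (a). Suppose that $\{\sigma_k\}$ is bounded, and note that $t_k=T_k/\sigma_k^2$ is nonincreasing.

For $X=\mathbb R^n$ one has $\psi=\varphi/2$. The algorithm is then the subgradient algorithm with steps $t_k/2$ and noise $2\sigma_kw^k$. Take $F$ from Theorem 13, extended to $\mathbb R^n$, and $x^0=(3R,0,\dots,0)$. If $N$ is large, part (b) of that theorem applies, and $\|x^k\|>R$ for all $k$ with probability at least $3/4$.

The gradient of $\psi$ differs from a positive definite linear mapping by a bounded term. Hence (9) holds, and the iterates are bounded almost surely. Choose $\rho$ so that $\sup\|x^k\|<\rho$ with probability at least $3/4$.

Now let $X$ be the closed ball of radius $(1+L)\rho$ about the origin. This changes neither $x^*=0$ nor the values of $\psi$ on $\{\|x\|<\rho\}$. For this bounded problem, the algorithm fails to converge to $x^*$ with probability at least $1/2$. □

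All these examples satisfy the assumptions of [14, Theorem 9], so the derivative-free descent method of that paper solves them. Under those assumptions it cannot be replaced by the classical subgradient method, even when exact Jacobians are available.
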